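\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bt}[1]{\mathbf{#1}}
\newcommand{\baseL}{\tilde{\mathbf L}}
\newcommand{\bfm}{\boldsymbol{\mu}}
\newcommand{\bfl}{\boldsymbol{\lambda}}
\newcommand{\bfD}{\boldsymbol{\Delta}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\iu}{\mathrm{i}}

\title{Fast DCT+ for Rank-$k$ Updates, with Cost Additive in the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost per signal, after a one-time setup, of the graph Fourier transform (GFT) of an $n$-vertex graph whose Laplacian has received a symmetric update of rank $k$. Earlier algorithms pay for $k$ rank-one updates. We show that one rank-one price plus $O(nk)$ operations is enough. For any base graph, a GFT of the updated graph is obtained exactly from the base coefficients in $O(nk+n\log^2 n)$ operations, in place of $O(kn\log^2 n)$. For the path graph, every GFT of every rank-$k$ update can be applied with precision $\epsilon$ in $O(n\log n+nk+n(\log\log(1/\epsilon))^2)$ operations on words of $O(\log(n/\epsilon))$ bits. We also prove that, once $k$ exceeds an absolute constant, some updates of the path need $\Omega(nk)$ operations in any linear circuit of precision $n^{-3}$. At that precision, the $O(n\log n)$ bound of Fast DCT+ therefore extends from rank one to all updates of rank $O(\log n)$, and no further.
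\end{abstract}

\noindent\textbf{Keywords:} Graph Fourier transform, fast algorithms, low-rank updates, Cauchy-like matrices, path graph, lower bounds.

\section{Introduction}

The graph Fourier transform (GFT) expands a signal in the eigenvectors of a graph Laplacian. Applied as a dense matrix, it takes on the order of $n^2$ operations per signal. The path graph is an exception, since its GFT is the discrete cosine transform (DCT). Fern\'andez-Mendui\~na, Pavez and Ortega \cite{fpo} showed that this exception survives a rank-one change of the Laplacian, such as a new self-loop or edge. The resulting transforms, called DCT+, cost $O(n\log n+n\log(1/\epsilon))$ at precision $\epsilon$. The underlying fact holds for any base graph: a rank-one update multiplies the GFT by a scaled Cauchy matrix, which can be applied exactly in $O(n\log^2n)$ operations \cite{gerasoulis}.

For an update of rank $k$, existing methods pay this price $k$ times. The extension given in \cite{fpo} chains $k$ Cauchy factors and costs $O(kn\log^2n)$ beyond the base transform. Such chains also appear in later factorizations of the GFT \cite{l2g} and of Karhunen--Lo\`eve transforms \cite{thornton}. In divide-and-conquer eigensolvers \cite{ge,superdc}, the fast multipole method reduces each factor to $O(n\log(n/\epsilon))$ operations. Fast polynomial arithmetic can make the dependence on the precision doubly logarithmic \cite{prt,reif}, but it leaves the factor $k$ in place.

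The update can also be treated in one step \cite{ag}, which gives a matrix of displacement rank $k$. The known bounds for multiplying such a matrix by one vector are again $k$ times the rank-one bound \cite{go,bjms,desa}. The closest work we know is that of Bostan, Jeannerod, Mouilleron and Schost \cite{bjs,bjms}. They use polynomial matrices to avoid this product of costs when about $k$ vectors are processed together. For a single vector, their bound is still $O(kn\log^2n)$.

We show that, after a setup that depends only on the graph, the two costs add even for a single signal. We factor the whole rank-$k$ update into one layer of scalar polynomial constructions, three products with $O(k)\times O(k)$ polynomial matrices of degree $O(n/k)$, and one layer of scalar evaluations (Theorem~\ref{thm:fact}). For every base graph, this gives an exact overhead of $O(nk+n\log^2n)$ (Theorem~\ref{thm:general}). No assumption is made on the spectrum, except that we choose the basis within repeated eigenspaces.

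For the path graph we give a second construction, which works in the vertex domain and never divides by a difference of eigenvalues. It costs $O(n\log n+nk+n(\log\log(1/\epsilon))^2)$ operations, and $O(\log(n/\epsilon))$-bit arithmetic suffices whatever the size of the update (Theorem~\ref{thm:path}). The doubly logarithmic term uses the idea of \cite{prt,reif}; the new point is that it is not multiplied by $k$. Finally, the term $nk$ is necessary for linear circuits of precision $n^{-3}$ (Theorem~\ref{thm:lower}). This determines the worst-case cost up to a constant factor for $k\ge\log n$ at that precision, and for $k\ge\log^2n$ in exact arithmetic.

\medskip
\noindent\textbf{Notation.} Bold letters denote matrices and vectors, and $\iu=\sqrt{-1}$. Logarithms are binary, and $\log x$ is read as $\log\max(x,2)$. Throughout, $1\le k\le n$ and $0<\epsilon\le1/4$. All implied constants are absolute.

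\section{Preliminaries}

\begin{definition}[Rank-$k$ update]
Let $\baseL=\bt U\diag(\bfl)\bt U^\top$ be a real symmetric $n\times n$ matrix, with $\bt U$ orthogonal. A rank-$k$ update is a matrix $\bt L=\baseL+\bfD$, where $\bfD$ is real symmetric of rank at most $k$. A GFT of $\bt L$ is a matrix $\bt X^\top$ with $\bt X$ orthogonal and $\bt L=\bt X\diag(\bfm)\bt X^\top$.
\end{definition}

Changing any $k$ edges or self-loops of a graph is a rank-$k$ update of its Laplacian. With eigenvalues in increasing order, Weyl's inequalities give
\begin{equation}\label{eq:weyl}
\lambda_{i-k}\le\mu_i\le\lambda_{i+k}
\end{equation}
whenever the indices are in range. The path Laplacian has eigenvalues $\lambda_i=2-2\cos((i-1)\pi/n)$.

\begin{definition}[Cauchy-like matrix]\label{def:cl}
A real matrix $\bt M$, possibly rectangular, is Cauchy-like of order $k$ with real nodes $\bfm,\bfl$ if there are $\bt a_i,\bt z_j\in\mathbb R^k$ with
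\[
(\mu_i-\lambda_j)M_{ij}=\bt a_i^\top\bt z_j\quad\text{for all }i,j,
\]
and no value occurs more than $k$ times in $\bfm$ or more than $k$ times in $\bfl$.
\end{definition}

We allow $\mu_i=\lambda_j$, in which case $M_{ij}$ is unconstrained. Submatrices of a Cauchy-like matrix are Cauchy-like of the same order.

\subsection{Cost model}

Our algorithms are \emph{linear circuits}: sequences of additions, subtractions and multiplications by constants fixed during the setup. The cost is the number of these gates. We allow complex constants, since a complex gate can be simulated by $O(1)$ real ones. A circuit applies $\bt A$ with \emph{precision} $\epsilon$ if the matrix $\hat{\bt A}$ that it computes satisfies $\|\hat{\bt A}-\bt A\|_2\le\epsilon$.

To control rounding, replace each subtraction by an addition and each constant $c$ by $\max(1,|c|)$, and set all inputs to $1$. We call the largest value in this modified circuit the \emph{gain}. The gain of a composition is at most the product of the gains. For circuits that run side by side, it is the largest of the gains.

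\section{Main results}

Fix a rank-$k$ update $\bt L$ of $\baseL$. We begin with the factorization.

\begin{theorem}\label{thm:fact}
\emph{(a)} The matrix $\bt L$ has a GFT of the form
\[
\bt X^\top=\begin{bmatrix}\bt M&\bt 0\\ \bt 0&\bt I\end{bmatrix}\bt H\bt U^\top,
\]
where $\bt H$ is orthogonal and costs $O(nk)$ operations, and $\bt M$ is orthogonal and Cauchy-like of order $2k$. If no eigenvalue of $\baseL$ has multiplicity above $k$, every GFT of $\bt L$ has this form, with $\bt H=\bt I$ and no identity block.

\emph{(b)} Let $\bt M$ be any Cauchy-like matrix of order $k$ with at most $N$ rows and at most $N$ columns, where $N\ge k$. Put $d=\lceil N/k\rceil$. Then
\begin{equation}\label{eq:fact}
\bt M=\mathcal E\,(\boldsymbol\Phi-\bt A\,\mathcal Q\,\bt B)\,\mathcal J .
\end{equation}
Here $\mathcal J$ maps $k$ disjoint groups of inputs to $k$ polynomials of degree below $d$. The factors $\boldsymbol\Phi,\bt A,\bt B$ are $k\times k$ polynomial matrices of degree below $d$, and $\mathcal Q$ takes the quotient by $x^d$. The map $\mathcal E$ evaluates each of $k$ polynomials at its own group of at most $d$ nodes. In this form, $\bt M$ is applied exactly in $O(Nk+N\log^2d)$ operations.
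\end{theorem}

The factorization is progressive in the sense of \cite{fpo}: the base transform comes first, so several updated graphs can share it. The next theorem bounds the work that remains. Let $\kappa$ be the ratio of the largest to the smallest distance between distinct eigenvalues of $\baseL$, with $\kappa=1$ if all eigenvalues are equal. This number does not depend on the update.

\begin{theorem}\label{thm:general}
Let $\bt X^\top$ be a GFT as in Theorem~\ref{thm:fact}(a). Given $\bt U^\top\bt s$, the vector $\bt X^\top\bt s$ can be computed
\begin{itemize}
\item[\emph{(a)}] exactly, in $O(nk+n\log^2n)$ operations;
\item[\emph{(b)}] with precision $\epsilon$, in $O\big(nk+n(\log\log(n\kappa/\epsilon))^2\big)$ operations.
\end{itemize}
\end{theorem}

These counts assume exact arithmetic, and the constants in the circuits may be very large. For the path graph we remove this restriction.

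\begin{theorem}\label{thm:path}
Let $\baseL$ be the Laplacian of the path, and let $\bt X^\top$ be any GFT of any rank-$k$ update of it. Then $\bt X^\top$ can be applied with precision $\epsilon$ in
\[
O\big(n\log n+nk+n(\log\log(1/\epsilon))^2\big)
\]
operations. The circuit can be run in fixed-point arithmetic with $O(\log(n/\epsilon))$-bit words so that, for every real $\bt s$ with $\|\bt s\|_2\le1$, the Euclidean error of the output, including all rounding, is at most $\epsilon$.
\end{theorem}

Algorithm~\ref{alg} lists the steps. The dependence on $k$ cannot be improved.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $k_0$ with the following property. Whenever $k_0\le k\le n$, there is a rank-$k$ update $\bt L$ of the path Laplacian such that every linear circuit that applies a GFT of $\bt L$ with precision $n^{-3}$ has at least $cnk$ gates. The same statement holds for circuits that receive $\bt U^\top\bt s$ as input. One can take $\bt L+\bt I$ to be the generalized Laplacian of a graph with nonnegative edge and self-loop weights.
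\end{theorem}

Combining the upper and lower bounds gives the following.

\begin{corollary}\label{cor}
For large $n$, the worst-case cost of a GFT of a rank-$k$ update of the path is $\Theta(nk)$ in each of these cases:
\begin{itemize}
\item[\emph{(i)}] $k\ge\log n$ and $2^{-2^{\sqrt{\log n}}}\le\epsilon\le n^{-3}$;
\item[\emph{(ii)}] $k\ge\log^2n$ and the transform is exact.
\end{itemize}
For $\epsilon$ as in \emph{(i)}, all rank-$k$ updates of the path have $O(n\log n)$ transforms if and only if $k=O(\log n)$.
\end{corollary}

\begin{remark}
As in \cite{fpo}, the setup is not counted. The proofs construct all constants explicitly from the eigendecompositions of $\baseL$ and $\bt L$. Transposing a circuit gives the inverse transform with the same precision and the same order of cost.
\end{remark}

\begin{algorithm}[t]
\caption{Fast DCT+ for a rank-$k$ update (symbols are defined in Section~\ref{sec:path}).}
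\label{alg}
\begin{algorithmic}[1]
\REQUIRE Signal $\bt s$.
\STATE Compute the coefficients with $i\le k$ or $i>n-k$ as inner products.
\STATE Cut $\bt s$ into blocks of length $d=\lceil n/k\rceil$. Obtain the vectors $\boldsymbol\rho_m$ of \eqref{eq:rho} by one polynomial matrix product.
\STATE Form the coefficients of $\bt y(\theta)$ by running sums. Sample $\bt y$ on a uniform grid of $O(d)$ points by FFTs.
\STATE At each grid point, multiply by a stored matrix to obtain $Y_h=\boldsymbol\psi_h^\top\bt y$ for $h=1,\dots,3k$.
\RETURN $Y_h(\theta_i)$ for every remaining index $i$, where $h\equiv i\pmod{3k}$.
\end{algorithmic}
\end{algorithm}

\section{Proofs and extensions}

We first record two standard tools. The operation counts in the first are classical \cite[Chs.~8--10]{gg}.

\begin{lemma}\label{lem:poly}
\emph{(a)} A fixed polynomial matrix with $O(k)$ rows and columns and degree $O(d)$ can be multiplied by a vector of polynomials of degree $O(d)$ in $O(kd\log d+k^2d)$ operations. If its coefficients have modulus at most $C\ge1$, the gain is $(2kd)^{O(1)}C$.

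\emph{(b)} Fix $y_1,\dots,y_m\in\mathbb C$. Forming the coefficients of $\sum_js_j\prod_{l\ne j}(x-y_l)$ from $\bt s$ costs $O(m\log^2m)$ operations. So does evaluating a polynomial of degree $O(m)$ at all the $y_j$. If all $|y_j|\le1$, both gains are $2^{O(m)}$.
\end{lemma}

\begin{proof}
(a) Evaluate the inputs at $O(d)$ roots of unity, multiply by the stored value of the matrix at each root, and interpolate. A radix-two FFT has gain at most its length.

(b) Use the subproduct tree, upwards for the first map and downwards, with remainders, for the second. At a tree node of degree $e$ we perform $O(1)$ products with fixed polynomials. These are products of $O(e)$ factors $x-y_j$, or the first $O(e)$ Taylor terms of the reciprocal of a product of $O(e)$ factors $1-y_jx$. When all $|y_j|\le1$, their coefficients are at most $2^{O(e)}$. By (a), a level of the tree with degrees at most $e$ costs $O(m\log m)$ and has gain $2^{O(e)}$. The degrees halve from one level to the next, so the total gain is $2^{O(m)}$.
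\end{proof}

\begin{lemma}\label{lem:round}
Consider a circuit with $T$ gates and gain $\Gamma$, on inputs of modulus at most $1$. Round the inputs, the constants and the results of the multiplications with absolute error at most $\delta\le1/(4T+4)$, and perform additions and subtractions exactly. Then every computed value has error at most $4(T+1)\delta\Gamma$ and modulus at most $2\Gamma$.
\end{lemma}

\begin{proof}
Let $m_v\ge\max(1,|v|)$ be the value corresponding to $v$ in the circuit that defines the gain. Suppose that every value $u$ computed so far has error at most $\beta m_u$. Additions and subtractions preserve this bound. A product $v=cu$ has error at most
\[
\delta+\delta(1+\beta)m_u+|c|\beta m_u\le\big((1+\beta)(1+2\delta)-1\big)m_v .
\]
Starting from $\beta=\delta$, we end with $\beta\le(1+2\delta)^{T+1}-1\le4(T+1)\delta\le1$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:fact} and Theorem~\ref{thm:general}}

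\subsubsection{Deflation}

This step follows the usual treatment of low-rank updates \cite{bns,ag}. Write $\bfD=\bt V\boldsymbol\Sigma\bt V^\top$ with $\bt V\in\mathbb R^{n\times k}$, and put $\bt Z=\bt U^\top\bt V$. Consider an eigenvalue of $\baseL$ of multiplicity $m>k$. At most $k$ Householder reflections on its $m$ coordinates make $m-k$ of the corresponding rows of $\bt Z$ zero. These reflections commute with $\diag(\bfl)$ and cost $O(mk)$ to apply.

Let $\bt H$ be the product of all these reflections, followed by a permutation that moves the rows just made zero to the end. Its cost is $O(nk)$, and
\[
\bt H\bt U^\top\bt L\bt U\bt H^\top=
\begin{bmatrix}\diag(\bfl')+\bt Z'\boldsymbol\Sigma\bt Z'^\top&\bt 0\\ \bt 0&\diag(\bfl'')\end{bmatrix},
\]
where no value occurs more than $k$ times in $\bfl'$. Let $\bt M$ be any GFT of the upper block, with eigenvalues $\bfm'$. A perturbation of rank $k$ raises a multiplicity by at most $k$, so no value occurs more than $2k$ times in $\bfm'$. Moreover,
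\[
\diag(\bfm')\bt M-\bt M\diag(\bfl')=(\bt M\bt Z'\boldsymbol\Sigma)\bt Z'^\top .
\]
Thus $\bt M$ is Cauchy-like of order $2k$. If all multiplicities of $\baseL$ are at most $k$, no reflection is needed. This proves Theorem~\ref{thm:fact}(a).

\subsubsection{Reduction to three polynomial matrices}

Let $\bt M$ be as in Theorem~\ref{thm:fact}(b). Sort the $\lambda_j$ and deal their indices cyclically into groups $G_1,\dots,G_k$. Each group has at most $d$ indices. Its nodes are distinct, because equal values occupy at most $k$ consecutive positions. Divide the row indices into $H_1,\dots,H_k$ in the same way. Define
\[
q_g(x)=\prod_{j\in G_g}(x-\lambda_j),\qquad
u_g(x)=\sum_{j\in G_g}s_j\frac{q_g(x)}{x-\lambda_j},
\]
and let $\mathcal J\bt s=\bt u=(u_1,\dots,u_k)^\top$. Empty groups contribute zero.

Let $\bt w_g(x)$ be the vector polynomial of degree below $|G_g|$ with $\bt w_g(\lambda_j)=\bt z_j$ for $j\in G_g$. Since $u_g(\lambda_j)=s_jq_g'(\lambda_j)$, partial fractions give
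\begin{equation}\label{eq:pf}
\sum_{j\in G_g}\frac{\bt z_js_j}{x-\lambda_j}=\frac{\bt w_g(x)u_g(x)}{q_g(x)}-\bt r_g(x),
\end{equation}
where $\bt r_g$ is the polynomial part of $\bt w_gu_g/q_g$.

Let $\bt b_g$ be the quotient of $x^d\bt w_g$ by $q_g$, which has degree below $d$. As $x\to\infty$ we have $x^d\bt w_g/q_g=\bt b_g+O(x^{-1})$. Because $\deg u_g<d$, it follows that $\bt w_gu_g/q_g=x^{-d}\bt b_gu_g+O(x^{-2})$. Hence $\bt r_g=\mathcal Q(\bt b_gu_g)$. If $\bt B$ is the matrix with columns $\bt b_g$, then
\[
\bt r:=\sum_g\bt r_g=\mathcal Q\bt B\bt u .
\]

Now fix a row $i$ and a group $g$, and put $\chi(x)=\bt a_i^\top\bt w_g(x)/q_g(x)$. We claim that there is a number $\phi_{ig}$, independent of $\bt s$, such that
\begin{equation}\label{eq:row}
\sum_{j\in G_g}M_{ij}s_j=\phi_{ig}\,u_g(\mu_i)-\bt a_i^\top\bt r_g(\mu_i).
\end{equation}
If $q_g(\mu_i)\ne0$, multiply \eqref{eq:pf} by $\bt a_i^\top$ and set $x=\mu_i$. This gives \eqref{eq:row} with $\phi_{ig}=\chi(\mu_i)$.

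Otherwise $\mu_i=\lambda_{j_0}$ for exactly one $j_0\in G_g$, and Definition~\ref{def:cl} forces $\bt a_i^\top\bt z_{j_0}=0$. The singularity of $\chi$ at $\mu_i$ is then removable. After \eqref{eq:pf} is multiplied by $\bt a_i^\top$, its $j_0$ term vanishes identically. Letting $x\to\mu_i$ gives
\[
\sum_{j\in G_g\setminus\{j_0\}}M_{ij}s_j=\chi(\mu_i)u_g(\mu_i)-\bt a_i^\top\bt r_g(\mu_i).
\]
Since $s_{j_0}=u_g(\mu_i)/q_g'(\mu_i)$, equation \eqref{eq:row} holds with $\phi_{ig}=\chi(\mu_i)+M_{ij_0}/q_g'(\mu_i)$.

The nodes in each $H_h$ are distinct. We can therefore choose row $h$ of $\boldsymbol\Phi(x)$ and of $\bt A(x)$, with degree below $d$, to take the values $(\phi_{i1},\dots,\phi_{ik})$ and $\bt a_i^\top$ at $x=\mu_i$, for all $i\in H_h$. Summing \eqref{eq:row} over $g$ yields
\[
(\bt M\bt s)_i=(\boldsymbol\Phi\bt u-\bt A\bt r)_h(\mu_i),\qquad i\in H_h,
\]
which is \eqref{eq:fact}.

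By Lemma~\ref{lem:poly}, the maps $\mathcal J$ and $\mathcal E$ cost $O(kd\log^2d)$, and the three products cost $O(kd\log d+k^2d)$. As $kd\le2N$, this proves Theorem~\ref{thm:fact}(b). Applying it to the matrix $\bt M$ of part (a), with order $2k$ and $N=2n$, proves Theorem~\ref{thm:general}(a). \qed

\subsubsection{Localization}

To prove Theorem~\ref{thm:general}(b), we use an interpolation-based multipole scheme with one level. The point is that each of its steps is itself a Cauchy-like product. We work with $\bt M$ from the deflation step and drop the primes. If $\baseL$ has only one distinct eigenvalue, $\bt M$ has size at most $k$ and there is nothing to prove. Otherwise, rescale so that distinct $\lambda_j$ are at least $1$ apart and span a range of length $\kappa$.

Let $p=O(\log(n/\epsilon))$ be a positive integer with $3p2^{-p}\sqrt n\le\epsilon$, and put
\[
\ell=\lceil\log(4n\kappa)\rceil,\qquad b=kp\ell\lceil\log n\rceil^2 .
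\]
Since $\log^2b=O(k+(\log\log(n\kappa/\epsilon))^2)$, it suffices to reach cost $O(nk+n\log^2b)$. If $n\le b$, part (a) does this, so assume $n>b$. By \eqref{eq:weyl}, at most $2k$ of the $\mu_i$ lie outside $[\lambda_{\min},\lambda_{\max}]$. We compute their rows directly and discard them.

\emph{Intervals and pieces.} Place cuts at $\lambda_{\min}-1$ and $\lambda_{\max}+1$. Scanning upwards, also place a cut in the next gap between distinct $\lambda_j$ whenever at least $b$ of the $\lambda_j$ have been passed since the last cut. Such a gap has length at least $1$ and contains at most $n$ of the $\mu_i$. The cut can therefore be kept at distance at least $1/(4n)$ from all nodes. This gives $O(n/b)$ intervals, each with $O(b)$ nodes by \eqref{eq:weyl}.

Subdivide each interval $I$ geometrically from both ends, starting at distance $1/(4n)$ and using ratio $3/2$. Its nodes are then covered by $O(\ell)$ disjoint pieces $J$ with $\operatorname{dist}(J,\mathbb R\setminus I)\ge2|J|$. In the interior of each piece, take the $p$ Chebyshev points $\xi_{J,t}$ and $p$ further distinct points $\eta_{J,t}$. Denote the two Lagrange bases by $e_{J,t}$ and $\bar e_{J,t}$. There are $O(n\ell p/b)=O(n/(k\log^2n))$ such points in total.

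\emph{Error.} Let $y\in J$ and $x\in J'$ lie in different intervals. We use the approximation
\begin{equation}\label{eq:far}
\frac1{x-y}\approx\sum_{t,t'}\frac{\bar e_{J',t'}(x)\,e_{J,t}(y)}{\eta_{J',t'}-\xi_{J,t}} .
\end{equation}
With $\omega_J(y)=\prod_t(y-\xi_{J,t})$, interpolation in $y$ has the exact relative error $\omega_J(y)/\omega_J(x)$, of modulus at most $2^{-p}$. In the same way, interpolating each $1/(x-\xi_{J,t})$ in $x$ has relative error at most $2^{-p}$. We also have $|x-y|\le\frac32|x-\xi_{J,t}|$, and $\sum_t|e_{J,t}(y)|\le p$ by the Lebesgue bound for Chebyshev points. So \eqref{eq:far} has relative error at most $3p2^{-p}$.

We use \eqref{eq:far} in every entry $M_{ij}=\bt a_i^\top\bt z_j/(\mu_i-\lambda_j)$ whose nodes lie in different intervals. The error matrix has Frobenius norm at most $3p2^{-p}\|\bt M\|_F\le\epsilon$.

\emph{Cost.} The approximation is applied in four steps.
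\begin{enumerate}
\item The diagonal blocks, one per interval, are Cauchy-like of size $O(b)$. By Theorem~\ref{thm:fact}(b), together they cost $O(nk+n\log^2b)$.
\item For each piece $J$, compute the vectors $\boldsymbol\sigma_{J,t}=\sum_{\lambda_j\in J}e_{J,t}(\lambda_j)\bt z_js_j\in\mathbb R^k$. The identity
\[
(\xi_{J,t}-\lambda_j)\,e_{J,t}(\lambda_j)\,\bt z_j=-\frac{\omega_J(\lambda_j)}{\omega_J'(\xi_{J,t})}\,\bt z_j
\]
shows that this map is Cauchy-like of order $k$, with each row node $\xi_{J,t}$ repeated $k$ times. If $J$ contains $n_J$ nodes, it costs $O((n_J+kp)(k+\log^2b))$. The sum of $n_J+kp$ over all pieces is $O(n)$.
\item Compute $\boldsymbol\tau_{J',t'}=\sum\boldsymbol\sigma_{J,t}/(\eta_{J',t'}-\xi_{J,t})$, where the sum runs over $t$ and over the pieces $J$ in other intervals. For each of the $k$ coordinates, this is an ordinary Cauchy matrix of size $O(n/(k\log^2n))$ minus its diagonal blocks. Theorem~\ref{thm:fact}(b) with order $1$ gives a total cost of $O(n)$.
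\item For $\mu_i\in J'$, add $\sum_{t'}\bar e_{J',t'}(\mu_i)\,\bt a_i^\top\boldsymbol\tau_{J',t'}$ to output $i$. As in step 2, this map is Cauchy-like, now of order $2k$, and obeys the same cost bound.
\end{enumerate}
The total is $O(nk+n\log^2b)$. \qed

\subsection{Proof of Theorem~\ref{thm:path}}\label{sec:path}

The proof has three stages. We write each coefficient as a value of one vector trigonometric polynomial, taken in a direction that depends on the coefficient. We then absorb these directions into $3k$ scalar polynomials, and finally evaluate them. Assume $\|\bt s\|_2\le1$, and put $d=\lceil n/k\rceil$, so that $kd\le2n$.

\subsubsection{Pre-processing in the vertex domain}

The at most $2k$ coefficients with $i\le k$ or $i>n-k$ are computed directly, with cost $O(nk)$ and gain at most $n$. Call the other indices \emph{inner}. For these, \eqref{eq:weyl} gives
\begin{equation}\label{eq:theta}
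\mu_i=2-2\cos\theta_i,\qquad\theta_i\in[0,\pi],\qquad|\theta_i-(i-1)\pi/n|\le k\pi/n .
\end{equation}

Let $\bt V\in\mathbb R^{n\times k}$ have orthonormal columns whose span contains the range of $\bfD$, and denote its rows by $\bt v_t^\top$. The $i$th column $\bt x_i$ of $\bt X$ satisfies $(\baseL-\mu_i\bt I)\bt x_i=-\bfD\bt x_i=\bt V\bt a_i$ for some $\bt a_i\in\mathbb R^k$. For inner $i$, both $\mu_i$ and the spectrum of $\baseL$ lie in $[0,4]$. Hence $\|\bt a_i\|_2\le4$, however large $\bfD$ is. With the convention $x_i(0)=x_i(1)$, this equation gives
\[
x_i(t+1)=2\cos\theta_i\,x_i(t)-x_i(t-1)-\bt v_t^\top\bt a_i,\qquad1\le t<n .
\]
Let $S_m(\theta)=\sin(m\theta)/\sin\theta=\sum_{l=0}^{m-1}e^{\iu(m-1-2l)\theta}$, so that $|S_m|\le m$. By induction on $t$, for $t_0\ge0$ and $1\le t\le n-t_0$,
\begin{equation}\label{eq:duhamel}
x_i(t_0+t)=S_t(\theta_i)x_i(t_0+1)-S_{t-1}(\theta_i)x_i(t_0)-\sum_{l=1}^{t-1}S_{t-l}(\theta_i)\,\bt v_{t_0+l}^\top\bt a_i .
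\end{equation}

We restart this formula at $t_0=gd$ for $g=0,\dots,K-1$, where $K=\lceil n/d\rceil\le k$. Set $s_t=0$ and $\bt v_t=\bt 0$ for $t>n$, and define
\[
P_g=\sum_{t=1}^ds_{gd+t}S_t,\qquad\bar P_g=\sum_{t=1}^ds_{gd+t}S_{t-1},\qquad\bt R=\sum_{m=1}^{d-1}\boldsymbol\rho_mS_m,
\]
where
\begin{equation}\label{eq:rho}
\boldsymbol\rho_m=\sum_{g=0}^{K-1}\sum_{l=1}^{d-m}\bt v_{gd+l}\,s_{gd+l+m}.
\end{equation}
Multiplying \eqref{eq:duhamel} by $s_{gd+t}$ and summing gives
\begin{equation}\label{eq:tang}
\bt x_i^\top\bt s=\sum_g\big(x_i(gd+1)P_g(\theta_i)-x_i(gd)\bar P_g(\theta_i)\big)-\bt a_i^\top\bt R(\theta_i)=:\bt c_i^\top\bt y(\theta_i).
\end{equation}
Here $\bt y$ stacks the $P_g$, the $\bar P_g$ and $\bt R$. It has at most $3k$ entries, each a real trigonometric polynomial of degree below $d$. The vector $\bt c_i$ does not depend on $\bt s$, and $\|\bt c_i\|_\infty\le4$. The Cauchy--Schwarz inequality gives $\|\boldsymbol\rho_m\|_\infty\le1$, so $\|\bt y(\theta)\|_\infty\le d^2\le n^2$.

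The vector $\boldsymbol\rho_m$ is the coefficient of $z^{d+m}$ in
\[
\sum_g\Big(\sum_{l=1}^d\bt v_{gd+l}z^{d-l}\Big)\Big(\sum_{t=1}^ds_{gd+t}z^t\Big),
\]
which is a product of the kind in Lemma~\ref{lem:poly}(a), with $C=1$. Also, the coefficient of $e^{\iu j\theta}$ in $\sum_m\alpha_mS_m$ is the sum of the $\alpha_m$ with $m>|j|$ and $m-j$ odd. Running sums give all such coefficients in $O(d)$ operations. We therefore obtain the Fourier coefficients of $\bt y$ with cost $O(n\log d+nk)$ and gain $n^{O(1)}$.

\subsubsection{Reduction to scalar trigonometric polynomials}

Let $H_h$ be the set of inner indices congruent to $h$ modulo $3k$, so that $|H_h|\le d$. If $i,i'\in H_h$ and $i'-i=3k\nu$ with $\nu\ge1$, then \eqref{eq:theta} gives
\[
\theta_{i'}-\theta_i\ge(3\nu-2)k\pi/n\ge\nu\pi/d .
\]
The frequencies within a class are thus separated, even if the spectrum has clusters or repeated values. This permits stable interpolation with a localized kernel, as in \cite{kp}. Take the Fej\'er kernel
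\[
F(\theta)=\left(\frac{\sin(3d\theta/2)}{3d\sin(\theta/2)}\right)^2 .
\]
It has degree $3d-1$ and satisfies $0\le F\le F(0)=1$. For $\nu\pi/d\le|\theta|\le\pi$ we have $F(\theta)\le1/(9\nu^2)$. The matrix $(F(\theta_i-\theta_{i'}))_{i,i'\in H_h}$ therefore has unit diagonal and off-diagonal row sums at most $\pi^2/27<1/2$. Its inverse has $\infty$-norm at most $2$. Hence there are vectors $\boldsymbol\beta_i$ with $\|\boldsymbol\beta_i\|_\infty\le8$ such that
\[
\boldsymbol\psi_h(\theta)=\sum_{i\in H_h}\boldsymbol\beta_iF(\theta-\theta_i)
\]
satisfies $\boldsymbol\psi_h(\theta_i)=\bt c_i$ for all $i\in H_h$. Note that $\|\boldsymbol\psi_h(\theta)\|_\infty\le8d$.

Define $Y_h=\boldsymbol\psi_h^\top\bt y$. This is a real trigonometric polynomial of degree below $D=4d$, and \eqref{eq:tang} gives
\[
\bt x_i^\top\bt s=Y_h(\theta_i)\quad(i\in H_h),\qquad\|Y_h\|_\infty\le3k\cdot8d\cdot n^2\le48n^3 .
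\]
Let $N$ be the least power of two with $N\ge140d$. We sample $\bt y$ on the grid of spacing $\zeta=2\pi/N$ with at most $3k$ FFTs. At each grid point, we multiply by the stored matrix whose rows are the values of $\boldsymbol\psi_h^\top$. This yields all the $Y_h$ on the grid, with cost $O(kd\log d+k^2d)=O(n\log d+nk)$ and gain $n^{O(1)}$. No approximation has been made so far.

\subsubsection{Non-uniform evaluation and rounding}

It remains to evaluate each $Y_h$ at no more than $d$ points. Put $p=\lceil\log(96n^4/\epsilon)\rceil$.

If $d\le p$, recover the coefficients of $Y_h$ by an inverse FFT. Then $e^{\iu D\theta}Y_h(\theta)$ is a polynomial of degree $O(d)$ in $e^{\iu\theta}$. Lemma~\ref{lem:poly}(b) evaluates it exactly, with cost $O(d\log^2d)$ and gain $2^{O(p)}$.

If $d>p$, we interpolate locally and use fast polynomial arithmetic, following \cite{prt,reif}. Cover $[0,\pi]$ by $O(d/p)$ windows, each spanned by $p$ consecutive grid points. On each window, replace $Y_h$ by its algebraic interpolant at those points. By the interpolation remainder formula and Bernstein's inequality, the error is at most
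\[
\frac{D^p(p\zeta)^p}{p!}\|Y_h\|_\infty\le(eD\zeta)^p\|Y_h\|_\infty\le2^{-p}\cdot48n^3\le\frac{\epsilon}{2n},
\]
since $eD\zeta\le8\pi e/140<1/2$. Rescale each window to $[-1,1]$. Its Lagrange weights then have modulus
\[
\frac{((p-1)/2)^{p-1}}{j!\,(p-1-j)!}\le e^p,\qquad 0\le j<p .
\]
Lemma~\ref{lem:poly}(b) forms the interpolant from the weighted samples, and evaluates it at the required points in batches of at most $p$. There are $O(d/p)$ windows and batches. The cost for one $Y_h$ is thus $O(d\log^2p)$, and the gain is $2^{O(p)}$.

In both cases, the output has Euclidean error at most $\epsilon/2$ before rounding, and the total cost is
\begin{equation}\label{eq:total}
O\big(n\log d+nk+n\log^2\min(d,p)\big).
\end{equation}
Since $\log^2p=O(\log n+(\log\log(1/\epsilon))^2)$, this is the stated bound. The circuit has $n^{O(1)}$ gates and gain $n^{O(1)}2^{O(p)}=(n/\epsilon)^{O(1)}$. By Lemma~\ref{lem:round}, words of $O(\log(n/\epsilon))$ bits hold all constants and values, and keep the rounding error below $\epsilon/(2n)$ in each output. \qed

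\subsection{Proof of Theorem~\ref{thm:lower}}

The proof is a counting argument based on Warren's theorem \cite{warren}: if $m\ge v$, then $m$ real polynomials of degree at most $D$ in $v$ variables realize at most $(4eDm/v)^v$ sign patterns with no zero entry.

Put $r=\lfloor k/2\rfloor$. Consider all symmetric matrices $\bt W$ with $W_{ij}=W_{ji}\in\{1,\dots,n\}/n^2$ for $i\le r<j$ and all other entries zero. There are $n^{r(n-r)}\ge n^{nk/6}$ of them. Each has rank at most $2r\le k$ and row sums at most $1$. So $\bt L=\baseL-\bt W$ is a rank-$k$ update with $\|\bt L\|_2\le5$. The matrix $\bt L+\bt I$ is the generalized Laplacian of the path with the edge weights $W_{ij}$ added and with self-loops $1-\sum_jW_{ij}\ge0$.

Suppose that each such $\bt L$ has a real circuit with at most $T$ gates, computing a matrix $\hat{\bt A}$ within $n^{-3}$ of one of its GFTs. We may assume $T\le n^2$, since otherwise the bound is immediate. For large $n$,
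\[
\|\hat{\bt A}^\top\diag(\bfm)\hat{\bt A}-\bt L\|_2\le5(2n^{-3}+n^{-6})<\frac1{2n^2}.
\]
Consequently, the $n^3$ numbers
\begin{equation}\label{eq:signs}
\big(\baseL-\hat{\bt A}^\top\diag(\bfm)\hat{\bt A}\big)_{ij}-\frac{l+1/2}{n^2},\qquad1\le i,j\le n,\quad0\le l<n,
\end{equation}
are nonzero, and their signs determine $\bt W$.

There are $n^{O(T+n)}$ ways to choose the gate types, the wires and the outputs. For each choice, the numbers \eqref{eq:signs} are polynomials of degree at most $2T+1$ in $T+n$ variables, namely the circuit constants and $\bfm$. By Warren's theorem they realize $n^{O(T+n)}$ sign patterns. Hence $n^{nk/6}\le n^{C(T+n)}$ for an absolute constant $C$, that is, $T\ge nk/(6C)-n$. This is at least $cnk$ when $k\ge k_0$ and $k_0$ is large enough.

If the circuit receives $\bt U^\top\bt s$, replace $\hat{\bt A}$ by $\hat{\bt A}\bt U^\top$. Since $\bt U$ is fixed, the degrees and the number of variables are unchanged. \qed

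\subsection{Extension to other graphs and faster Fourier transforms}

Theorem~\ref{thm:path} also covers any base Laplacian that differs from that of the path by a matrix of bounded rank, since only $k$ changes, by a constant. Examples are the cycle and the path with self-loops at its ends.

The term $n\log d$ in \eqref{eq:total} comes only from $O(k)$ discrete Fourier transforms of length $O(n/k)$, so any faster method for these can be substituted. For instance, the preprint \cite{dft} gives an algorithm of length $m$ with $O(m(\log m)^{1-10^{-13}})$ exact complex operations and unrestricted constants. With it, our cost at precision $n^{-O(1)}$ becomes $O(nk+n(\log n)^{1-10^{-13}})$, without the guarantee on word size. We make no claim that the term $n\log n$ is necessary.

\section{Operation counts}

Table~\ref{tab} compares the bounds for the path graph. The third row is not a published GFT algorithm. It is what a chain of Cauchy factors would cost if the technique of \cite{prt,reif} were applied to every factor. All counts are asymptotic. We have not implemented the algorithms or optimized their constants, and we do not claim a speedup at the block sizes used in current codecs.

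\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Accuracy & Cost, up to a constant factor\\
\midrule
Chain of $k$ Cauchy factors \cite{fpo} & exact & $kn\log^2n$\\
Chain with multipole products \cite{ge,superdc} & $\epsilon$ & $n\log n+kn\log(n/\epsilon)$\\
Chain with the technique of \cite{prt,reif} & $\epsilon$ & $n\log n+kn(\log\log(n/\epsilon))^2$\\
\midrule
Theorem~\ref{thm:general}(a) & exact & $nk+n\log^2n$\\
Theorem~\ref{thm:path} & $\epsilon$ & $n\log n+nk+n(\log\log(1/\epsilon))^2$\\
Lower bound, $k\ge k_0$ (Theorem~\ref{thm:lower}) & $n^{-3}$ or better & $nk$\\
\bottomrule
\end{tabular}
\caption{Cost per signal, after setup, for a rank-$k$ update of the path.}
\label{tab}
\end{table}

\section{Conclusion}

After setup, a rank-$k$ update does not have to be paid for as $k$ separate Cauchy factors. The rank enters only through a constant number of polynomial matrix products, which contribute $O(nk)$ operations. For the path graph, this gives transforms with logarithmic word size and with $O(n\log n)$ cost up to rank $O(\log n)$ at inverse polynomial precision. At precision $n^{-3}$, no linear circuits do better in their worst-case dependence on the rank. We leave open the optimal cost for $k<\log n$, and whether the dependence on $\kappa$ can be removed from Theorem~\ref{thm:general}(b).

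\end{document}
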